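# A Short Proof of Linear Convergence for Magnetic Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the main theorem of Sokota et al. (2023): the non-Euclidean proximal gradient method, and hence magnetic mirror descent, converges linearly on regularized monotone variational inequalities. We derive it from one observation: the objective minimized at each step is nonnegative once its additive constant is fixed using the solution. The resulting proof has three features: 1) it keeps the original assumptions, stepsize range, and rate; 2) it consists of two short, independent chains of inequalities, with no supporting lemmas; 3) the term it discards yields an explicit linear rate for the saddle point gap.

## 1 Introduction

This note revisits the convergence analysis of magnetic mirror descent (MMD), a first order method for regularized two-player zero-sum games. Sokota et al. (2023, Theorem 3.4) showed that each step shrinks the Bregman divergence to the solution by a factor of $1+\eta\alpha$, where $\eta$ is the stepsize and $\alpha$ is the regularization temperature. Their proof rewrites the optimality condition of the step using Bregman identities, and then balances four different divergences against one another.

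We work with the *value* of the step's objective instead. Shift this objective by a constant, and call it $h$, so that its value at the solution $z_*$ is the current error $B_\psi(z_*;z_t)$. Since $h$ is strongly convex relative to $\psi$ and is minimized at $z_{t+1}$,

$$
B_\psi(z_*;z_t)=h(z_*)\ \ge\ h(z_{t+1})+(1+\eta\alpha)B_\psi(z_*;z_{t+1}).
$$

The theorem follows because $h$ is bounded below by a perfect square. Appendix A.1 contains the complete proof.

## 2 Background

### 2.1 Notation

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, a closed convex set $\mathcal Z$, and a closed convex function $\psi$ that is differentiable on $\operatorname{int}\operatorname{dom}\psi$. Put $\mathcal Z^\circ=\mathcal Z\cap\operatorname{int}\operatorname{dom}\psi$. For any function $\phi$ differentiable at $y$, write

$$
B_\phi(x;y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .
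$$

This expression is linear in $\phi$ and vanishes when $\phi$ is affine. Our terminology agrees with Sokota et al.:

- $\psi$ is *$\sigma$-strongly convex* if $B_\psi(x;y)\ge\frac\sigma2\|x-y\|^2$ for $x\in\mathcal Z$ and $y\in\mathcal Z^\circ$.
- $g$ is *$\mu$-strongly convex relative to $\psi$* if $B_g(x;y)\ge\mu B_\psi(x;y)$ for $x,y\in\mathcal Z^\circ$. Their equivalent gradient formulation says the same thing, namely that $g-\mu\psi$ is convex on $\mathcal Z^\circ$.
- $F:\mathcal Z\to\mathbb R^n$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for $x,y\in\mathcal Z$.
- $F$ is *$L$-smooth* if $\|F(x)-F(y)\|_*\le L\|x-y\|$ for $x,y\in\mathcal Z$.

### 2.2 Variational Inequalities and Zero-Sum Games

For $\alpha>0$, a point $z_*\in\mathcal Z$ solves the variational inequality $\operatorname{VI}(\mathcal Z,F+\alpha\nabla g)$ when

$$
\langle F(z_*)+\alpha\nabla g(z_*),\,z-z_*\rangle\ge0\qquad\text{for all }z\in\mathcal Z. \tag{1}
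$$

The motivating case is the regularized game

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y),\qquad \Phi(x,y)=\alpha g_1(x)+f(x,y)-\alpha g_2(y), \tag{2}
$$

where $f$ is differentiable and convex-concave and $g_1,g_2$ are convex. Its first order conditions are (1) with $\mathcal Z=\mathcal X\times\mathcal Y$, $F=(\nabla_xf,-\nabla_yf)$, and $g(x,y)=g_1(x)+g_2(y)$. Quantal response equilibria arise from bilinear $f$ and (dilated) negative entropies $g_1,g_2$ (Ling et al., 2018). The *saddle point gap* of $z=(x,y)$ is

$$
\xi(z)=\sup_{(\bar x,\bar y)\in\mathcal Z}\ \big[\Phi(x,\bar y)-\Phi(\bar x,y)\big].
$$

## 3 Algorithms and Theory

Section 3.1 states the algorithm and the theorem. Section 3.2 gives a consequence of the new proof for games, and Section 3.3 compares the two proofs.

### 3.1 Convergence Analysis

**Algorithm 3.1.** Choose $z_1\in\mathcal Z^\circ$, and for $t\ge1$ set

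$$
z_{t+1}=\arg\min_{z\in\mathcal Z}\ \eta\big(\langle F(z_t),z\rangle+\alpha g(z)\big)+B_\psi(z;z_t).
$$

**Assumption 3.2.** The function $\psi$ is $1$-strongly convex, and each update has its minimizer in $\mathcal Z^\circ$.

**Assumption 3.3.** The operator $F$ is monotone and $L$-smooth. The function $g$ is differentiable on $\operatorname{int}\operatorname{dom}\psi$ and is $1$-strongly convex relative to $\psi$.

**Theorem 3.4** (Sokota et al., 2023). *Under Assumptions 3.2 and 3.3, suppose that $z_*\in\mathcal Z^\circ$ solves (1) and that $0<\eta\le\alpha/L^2$. Then $z_t\to z_*$, and for every $t\ge1$,*

$$
B_\psi(z_*;z_{t+1})\le\Big(\frac1{1+\eta\alpha}\Big)^{t}B_\psi(z_*;z_1).
$$

The norm is arbitrary, $\mathcal Z$ may be unbounded, and neither $\nabla g$ nor $\nabla\psi$ needs to be Lipschitz. The same proof handles other convexity constants.

**Corollary 3.5.** *If instead $\psi$ is $\sigma$-strongly convex and $g$ is $\mu$-strongly convex relative to $\psi$, with $\sigma,\mu>0$, then the conclusion holds for $0<\eta\le\alpha\mu\sigma^2/L^2$, with $1+\eta\alpha\mu$ in place of $1+\eta\alpha$.*

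This is Corollary D.6 of Sokota et al., except that the stepsize condition printed there omits $\sigma^2$. Their rescaling argument also produces this factor, and Section 4 shows that it cannot be dropped. Their Theorem 3.4 is unaffected.

### 3.2 Application to Two-Player Zero-Sum Games

MMD is the case of Algorithm 3.1 in which $g=\psi$, or $g=B_\psi(\cdot\,;z')$ for a magnet $z'$. The proof of Theorem 3.4 discards the nonnegative number $h(z_{t+1})$. Keeping it bounds the gap.

**Corollary 3.6.** *Run MMD on the game (2) under the hypotheses of Theorem 3.4, with $\mathcal Z\subseteq\operatorname{dom}\psi$. Then for every $t\ge1$,*

$$
\xi(z_{t+1})\ \le\ \frac{B_\psi(z_*;z_t)}{\eta}\ \le\ \frac{B_\psi(z_*;z_1)}{\eta\,(1+\eta\alpha)^{t-1}} .
$$

Sokota et al. (Proposition D.8) control $\xi$ through a larger, linearized gap. That route gives the rate $(1+\eta\alpha)^{-t/2}$ after an unspecified number of steps, for bounded $\mathcal Z$ and twice continuously differentiable $g$. For $\xi$ itself, Corollary 3.6 doubles the exponent, has an explicit constant, and needs neither extra hypothesis.

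### 3.3 Proof Summary

The proof has two independent halves. The first says that $h$ grows away from its minimizer. It uses no property of $F$, no bound on the stepsize, and not even that $z_*$ is a solution. The second says that $h\ge0$ throughout $\mathcal Z^\circ$. It never mentions the next iterate, and after its first line it contains no divergence.

| | Sokota et al., Appendices D.1–D.2 | Appendix A.1 |
|---|---|---|
| Supporting statements | Two propositions and two lemmas | None |
| Bregman calculus | Three-point and symmetrization identities | The definition |
| Main estimate | One chain carrying four divergences among $z_t,z_{t+1},z_*$ | A square in two scalars |
| Source of $1+\eta\alpha$ | What remains after cancellation | The relative convexity constant of $h$ |

Both proofs complete the same square, as the first example below would lead one to expect. The saving lies in the divergence bookkeeping that surrounds it.

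## 4 Examples

**The Stepsize Threshold** Take $\mathcal Z=\mathbb R^2$ with the Euclidean norm, $\psi=g=\frac12\|\cdot\|^2$, and $F(z)=LJz$, where $J$ is a quarter turn. Then $z_*=0$ and $z_{t+1}=(z_t-\eta LJz_t)/(1+\eta\alpha)$. For $z_t\neq0$,

$$
\frac{B_\psi(z_*;z_{t+1})}{B_\psi(z_*;z_t)}=\frac{1+\eta^2L^2}{(1+\eta\alpha)^2},
\qquad
h(z_{t+1})=\frac{\eta(\alpha-\eta L^2)}{2(1+\eta\alpha)}\|z_t\|^2 .
$$

Thus $h\ge0$ exactly when $\eta\le\alpha/L^2$. The theorem's bound is attained at this threshold and fails beyond it.

**The Factor $\sigma^2$** In the same example, take $\psi=g=\frac14\|\cdot\|^2$ and $\eta=\alpha=L=1$. Then $\mu=1$ and $\sigma=\frac12$, so $\eta\le\alpha\mu/L^2$. However, $z_{t+1}=\frac12z_t-Jz_t$, so $\|z_{t+1}\|^2=\frac54\|z_t\|^2$ and the iterates diverge from every nonzero start.

## 5 Related Work

**Magnetic Mirror Descent** Theorem 3.4 is due to Sokota et al. (2023), and theirs is the only earlier proof of the full statement known to us. Wang et al. (2024) quote the theorem and build on it. We retain two ideas from the original proof: applying monotonicity between the new point and $z_*$, and absorbing the resulting Lipschitz error into two squared norms.

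**Convex Optimization** The first half of our proof is a standard inequality, the function-value form of the three-point property (Chen & Teboulle, 1993; Tseng, 2008), which we derive in one line. Relatively strongly convex proximal terms are exploited in minimization by, for example, Duchi et al. (2010) and Chewi (2026, Section 10.2). The optimal value of a proximal subproblem is also a familiar object. Normalized using the current point, it gives the regularized gap function (Fukushima, 1992) and the Bregman forward-backward envelope (Ahookhosh et al., 2021). Our contribution is to normalize it using the solution and reduce Theorem 3.4 to its sign.

**Variational Inequalities** For the Euclidean mirror map, linear convergence is classical and has a short contraction proof (Chen & Rockafellar, 1997; Balamurugan & Bach, 2016). That proof relies on an inner product norm. Bregman schemes of this type appear in the auxiliary problem principle of Cohen (1988). Bùi & Combettes (2021) prove weak convergence of Bregman forward-backward splitting under a three-point condition anchored at a solution. Their condition (1.1) and the relative Lipschitzness of Cohen et al. (2021) are close relatives of our inequality $h\ge0$. Both are likewise verified for Lipschitz operators by Young's inequality.

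**Other Regularized Methods** Linear rates are also known for a variance-reduced Bregman method (Shi et al., 2017), for extragradient methods in entropy-regularized games (Cen et al., 2021), and for perturbed mirror descent with a relatively smooth perturbation (Abe et al., 2024). These results concern different algorithms or need additional hypotheses.

## 6 Conclusion

The linear convergence theorem for MMD follows from two properties of the objective minimized at each step. Its relative strong convexity gives the rate, and its nonnegativity accounts for the stepsize condition. Its minimum value also leads to an explicit bound on the saddle point gap.

## A Proofs

### A.1 Proof of Theorem 3.4

**Theorem 3.4.** *Under Assumptions 3.2 and 3.3, suppose that $z_*\in\mathcal Z^\circ$ solves (1) and that $0<\eta\le\alpha/L^2$. Then $z_t\to z_*$, and $B_\psi(z_*;z_{t+1})\le(1+\eta\alpha)^{-t}B_\psi(z_*;z_1)$ for every $t\ge1$.*

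*Proof.* Fix $t$. Up to an additive constant, the function that $z_{t+1}$ minimizes over $\mathcal Z$ is

$$
h(z)=\eta\langle F(z_t),z-z_*\rangle+\eta\alpha\big(g(z)-g(z_*)\big)+B_\psi(z;z_t).
$$

Minimality gives $\langle\nabla h(z_{t+1}),z_*-z_{t+1}\rangle\ge0$. Also $B_h=B_\psi+\eta\alpha B_g$, because $h$ is $\psi+\eta\alpha g$ plus an affine function. Hence

$$
B_\psi(z_*;z_t)=h(z_*)\ \ge\ h(z_{t+1})+B_h(z_*;z_{t+1})\ \ge\ h(z_{t+1})+(1+\eta\alpha)B_\psi(z_*;z_{t+1}). \tag{3}
$$

It remains to show that $h\ge0$ on $\mathcal Z^\circ$. For $z\in\mathcal Z^\circ$, put $r=\|z-z_*\|$ and $s=\|z-z_t\|$. Then

$$
\begin{aligned}
h(z)&\ge\eta\langle F(z_t)+\alpha\nabla g(z_*),\,z-z_*\rangle+\tfrac{\eta\alpha}2r^2+\tfrac12s^2\\
&\ge\eta\langle F(z_t)-F(z),\,z-z_*\rangle+\tfrac{\eta\alpha}2r^2+\tfrac12s^2\\
&\ge\tfrac12(\eta Lr-s)^2 .
\end{aligned} \tag{4}
$$

The first line is strong convexity: $B_g(z;z_*)\ge B_\psi(z;z_*)\ge\frac12r^2$ and $B_\psi(z;z_t)\ge\frac12s^2$. The second holds because, by monotonicity, (1) stays true when $F(z_*)$ is replaced by $F(z)$. For the third, the inner product is at least $-Lsr$, and $\eta\alpha\ge\eta^2L^2$.

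Dropping $h(z_{t+1})\ge0$ from (3) and iterating gives the rate. Convergence follows from $\frac12\|z_*-z_t\|^2\le B_\psi(z_*;z_t)$. ∎

### A.2 Proof of Corollary 3.5

*Proof.* Now $B_h\ge(1+\eta\alpha\mu)B_\psi$, which changes the factor in (3) accordingly. The steps of (4) give

$$
h(z)\ \ge\ \tfrac{\eta\alpha\mu\sigma}2r^2-\eta Lrs+\tfrac\sigma2s^2\ \ge\ \tfrac1{2\sigma}(\eta Lr-\sigma s)^2,
$$

where the last step uses $\eta L^2\le\alpha\mu\sigma^2$. Drop $h(z_{t+1})$ and iterate as before. ∎

### A.3 Proof of Corollary 3.6

*Proof.* Write $w=z_{t+1}$, $r=\|w-z_*\|$, and $s=\|w-z_t\|$. Define $\ell(z)=\eta\langle F(w),z\rangle+\eta\alpha g(z)$. Because $f$ is convex-concave,

$$
\eta\,\xi(w)\le\sup_{u\in\mathcal Z}\big[\ell(w)-\ell(u)\big].
$$

We split this difference at $z_*$. The definition of $h$ gives

$$
\begin{aligned}
\ell(w)-\ell(z_*)&=h(w)+\eta\langle F(w)-F(z_t),w-z_*\rangle-B_\psi(w;z_t)\\
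&\le h(w)+\eta Lrs-\tfrac12s^2\\
&\le h(w)+\tfrac{\eta\alpha}2r^2 .
\end{aligned}
$$

The last step maximizes over $s$ and uses $\eta L^2\le\alpha$.

Next, let $u\in\mathcal Z$ and $d=\|u-z_*\|$. For MMD we have $B_g(u;z_*)=B_\psi(u;z_*)\ge\frac12d^2$, so

$$
\begin{aligned}
\ell(z_*)-\ell(u)&\le\eta\langle F(w)+\alpha\nabla g(z_*),z_*-u\rangle-\tfrac{\eta\alpha}2d^2\\
&\le\eta\langle F(w)-F(z_*),z_*-u\rangle-\tfrac{\eta\alpha}2d^2\\
&\le\eta Lrd-\tfrac{\eta\alpha}2d^2\ \le\ \tfrac12r^2 .
\end{aligned}
$$

Here the second line uses (1), and the last step maximizes over $d$ and again uses $\eta L^2\le\alpha$.

Adding the two bounds and applying (3),

$$
\eta\,\xi(w)\ \le\ h(w)+\tfrac{1+\eta\alpha}2r^2\ \le\ h(w)+(1+\eta\alpha)B_\psi(z_*;w)\ \le\ B_\psi(z_*;z_t).
$$

Theorem 3.4 supplies the remaining inequality. ∎
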